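# How much updating does a priori routing need? Sharp rates for random Euclidean tours

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ customers be placed independently and uniformly in $[0,1]^d$, $d\ge2$, and let each require a visit independently with probability $p$, bounded away from 1. We determine how fast *a priori* optimization approaches re-optimization as the updating method gains freedom. If the daily route may enter each arc of an *a priori* tour $k$ times, the least expected relative excess over re-optimization is of order exactly $k^{-1/(d-1)}$, for $k$ up to a small multiple of $(np)^{1-1/d}$. Replacing the tour by an arbitrary hierarchy of territories does not improve this order. We then allow the *a priori* solution to be any min-plus dynamic program that assembles tours from edges. In the plane, for fixed $p$ and program size $s$ between $n^4$ and $e^{c\sqrt n}$, the least excess is of order exactly $1/\log s$. In higher dimensions we determine it up to a power of $\log\log s$. The lower bounds use no complexity assumption and allow unlimited preprocessing of the locations.

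**AMS Subject Classification.** 90C27, 60D05, 90C39, 68Q17

**Key words.** a priori optimization, probabilistic traveling salesman problem, re-optimization, dynamic programming.

## Introduction

This paper studies the strategies that lie between following a fixed route and solving a new routing problem every day. In the framework of Bertsimas, Jaillet and Odoni (1990), a strategy has two parts. An *a priori* solution is chosen when only the potential customers are known. An updating method then turns it into a route once the customers of the day are revealed. For the traveling salesman problem (TSP) those authors update a tour by skipping the absent customers, and they conjecture that on random points in the plane this is asymptotically as good as re-optimization.

Behind that conjecture lies a broader question: how simple can a strategy be if it is to come within a fraction $\epsilon$ of re-optimization? There are two reasons to ask. An operator wants the daily routes to resemble the plan, and needs to know what resemblance costs. An operator also wants to do the computing in advance, and needs to know how large the stored solution must be. We answer both questions for random Euclidean customers.

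Let $X$ consist of $n$ independent uniform points of $[0,1]^d$, with $d\ge2$ fixed. An instance $S\subseteq X$ contains each customer independently with the coverage probability $p$. Put $N=np$. We treat tours as multisets of edges, so a tour of two customers is a doubled edge and a tour of fewer is empty. Write $L(T)$ for the length of $T$ and $L_{OPT}(S)$ for the optimal length. Given $X$, re-optimization costs $E[\Sigma]=E_S[L_{OPT}(S)]$.

A strategy may depend on $X$ in any way, and it produces a tour $T_S$ of every instance $S$. The *regret* of a class of strategies is

$$\Delta=N^{-(d-1)/d}\;E_X\Big[\min\big(E_S[L(T_S)]-E[\Sigma]\big)\Big],\tag{1}$$

with the minimum taken over the class. By the theorem of Beardwood, Halton and Hammersley (1959), the mean cost of re-optimization is asymptotic to a constant times $N^{(d-1)/d}$. Thus $\Delta$ is the relative excess, up to that constant. We consider three classes.

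**Tours updated with width $k$**

For $A\subseteq X$ let $e_T(A)$ be the number of times $T$ enters $A$, that is, half the number of its edges with exactly one end in $A$. The *a priori* solution is a tour $\tau$ of $X$, and an *arc* is a set of customers consecutive on $\tau$. The updating method has *width $k$* if $e_{T_S}(A)\le k$ for every arc $A$ and every $S$. Call the regret $\Delta_{tour}(k)$.

Width 1 is exactly skipping. A method that moves each present customer at most $k$ places from its position in the skipped tour has width $O(k)$.

**Hierarchies of territories**

The *a priori* solution is now a rooted binary tree with leaf set $X$. A *territory* is the set of leaves below a node, and it need not have any geometric shape. We ask only that $E_S[e_{T_S}(A)]\le k$ for each territory $A$. Call the regret $\Delta_{hier}(k)$. The initial segments of a tour, together with the single customers, form a hierarchy. Hence $\Delta_{hier}(k)\le\Delta_{tour}(k)$.

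***A priori* dynamic programs**

A *program* is an acyclic network in which each node $g$ represents a nonempty family $\mathcal F_g$ of edge multisets. There are three kinds of node.

- An *input* represents $\{\emptyset\}$, or $\{\{e\}\}$ for one edge $e$ between customers.
- A *choice* with children $h,h'$ represents $\mathcal F_h\cup\mathcal F_{h'}$.
- A *join* with children $h,h'$ represents $\{F+F':F\in\mathcal F_h,\ F'\in\mathcal F_{h'}\}$, where $+$ is multiset union.

The family of the output node must consist of tours of subsets of $X$, with at least one tour for each subset. The updating method returns a shortest tour of $S$ in this family.

The update takes one pass through the network. Give an edge its length minus a large constant if both ends are present, and the value $+\infty$ otherwise. Then take minima at choices and sums at joins. Skipping is a program with $O(n^3)$ nodes. Let $\Delta_{DP}(s)$ be the regret of programs with at most $s$ nodes.

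Section 1 reviews related work. Section 2 determines the order of $\Delta_{tour}$ and $\Delta_{hier}$. Section 3 treats $\Delta_{DP}$ and gives a lower bound for decentralized updating. Section 4 lists what remains open. The main theorems are followed by outlines, and their complete proofs are in the appendices.

## 1 Literature Review and Applications

*A priori tours.*

The probabilistic TSP is due to Jaillet (1988). In the plane its optimal value is asymptotic to $\beta_{TSP}(p)\sqrt n$, while re-optimization costs $\beta_{TSP}\sqrt{pn}$ [Bertsimas et al. (1990)]. The simulations of Bowler, Fink and Ball (2003) indicate that the two differ. For general metrics, Shmoys and Talwar (2008) and Blauth et al. (2023) give constant-factor guarantees. All of this work concerns width 1.

*Partitioning.*

Karp (1977) solves random instances by cutting the square into small regions, and Alexander (1994) bounds the boundary error of such partitions. Arora (1998) shows that every instance has a $(1+\epsilon)$-optimal route crossing each cell of a suitably shifted dissection $O(\epsilon^{1-d})$ times. So the exponent in our upper bound is known for hierarchies. What we add on that side is that a single tour achieves it on random points.

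Kisfaludi-Bak, Nederlof and Węgrzycki (2021) show that $2^{\Theta(\epsilon^{1-d})}$ is the best dependence on $\epsilon$ for an approximation scheme. Their lower bound covers all algorithms, but it concerns worst-case inputs and assumes the Gap Exponential Time Hypothesis. Ours cover restricted classes of strategies, but they are unconditional and hold on random inputs known in advance up to presence. We know of no earlier lower bound of this kind, and these bounds are the main contribution of the paper.

*Dynamic programs.*

Balas and Simonetti (2001) optimize over tours close to a given order. Cook and Seymour (2003) optimize along a hierarchy of small width. Our programs are the monotone circuits of Jerrum and Snir (1982), used by Jukna (2015) as a model of dynamic programming. We borrow from Jerrum and Snir the device of exchanging the partial solutions at a node.

*Other borrowed ideas.*

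Frieze and Pegden (2017) separate Euclidean constants by improving solutions inside rare configurations surrounded by a net of points. Lemma 1 is an argument of their type. Counting such configurations is not enough here, because we need them along a boundary that the planner draws after seeing $X$.

Lemma 2 handles this by a contour count, as in the isoperimetry of percolation clusters [Mathieu and Remy (2004)], combined with the cycle-space argument of Timár (2013). Lemma 5 is a form of the packing property of de Berg et al. (2018). Noncrossing pairings are used as in Dorn et al. (2010).

*Applications.*

Parcel carriers value routes that change little from day to day [Groër, Golden and Wasil (2009)]. Width measures one form of such stability. If parcels are shelved in the *a priori* order, it bounds how often a driver returns to any stretch of shelf. Hierarchies describe regions divided into districts and subdistricts. Programs describe a planner who compiles a routing table once and evaluates it daily.

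## 2 Asymptotic comparison of re-optimization and limited updating

**Theorem 1**

*Let $d\ge2$ and $p_0<1$. There are $c,C>0$, depending only on $d$ and $p_0$, such that for all $n$, all $0<p\le p_0$ and all integers $1\le k\le cN^{1-1/d}$,*

$$c\,k^{-1/(d-1)}\ \le\ \Delta_{hier}(k)\ \le\ \Delta_{tour}(k)\ \le\ C\,k^{-1/(d-1)}.$$

*The lower bound also holds if up to $e^k$ a priori tours are prepared and each day's route need only have width $k$ with respect to one of them.*

**Outline of the proof**

Suppose two nearby customers are present, a large ball around them is otherwise empty, and present customers line the boundary of the ball. A tour that does not visit the two consecutively can then be shortened. We call this configuration a trap. Traps are created by the pattern of absences, so they can form almost anywhere and the planner cannot avoid them.

Scale the present customers to unit density and take a block of side $\ell$. Some territory contains a constant share of the block. Its boundary then separates the pairs of at least $c\ell^{d-1}$ traps, while the route can join only $O(k)$ of those pairs. If $\ell^{d-1}$ is a large multiple of $k$, the loss is of order $\ell^{d-1}$ in a volume $\ell^d$. Appendix A gives the details.

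For the upper bound we solve boxes of side about $k^{1/(d-1)}$ separately, and let $\tau$ sweep each box along one coordinate. See Appendix B. □

In the plane, then, width $\Theta(1/\epsilon)$ is necessary and sufficient for regret $\epsilon$ once $N$ is large. This holds uniformly as $p\to0$. Some restriction at the other end is needed, since the regret is zero at $p=1$.

For fixed $p<1$, it follows that width $k_n$ permits asymptotic optimality if and only if $k_n\to\infty$. The case $k=1$ gives $\beta_{TSP}(p)>\beta_{TSP}\sqrt p$ by bounded convergence, in agreement with the simulations cited above. The theorem shows further that no bounded relaxation of skipping restores the conjectured equality.

## 3 The complexity of updating

A program is not tied to one hierarchy. Its choice nodes may select a different decomposition every day, and no limit on width is imposed. Nevertheless the logarithm of its size plays the role of width.

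**Theorem 2**

*Fix $d\ge2$ and $0<p<1$. There are $c,C>0$ such that the following holds for large $n$ and $n^4\le s\le\exp(cn^{1-1/d})$. If $d=2$, then*

$$\frac{c}{\log s}\le\Delta_{DP}(s)\le\frac{C}{\log s}.$$

*If $d\ge3$, then*

$$c\Big(\frac1{\log s}\Big)^{1/(d-1)}\le\Delta_{DP}(s)\le C\Big(\frac{\log\log s}{\log s}\Big)^{1/(d-1)}.$$

**Outline of the proof**

All partial solutions at a node have the same loose ends. A node with $j$ loose ends is usable only when those $j$ customers are present, which has probability $p^j$. So on a typical day every node used has $O(\log s)$ loose ends.

The program offers at most $2s$ relevant ways to cut a block. The trap estimate has an exponentially small failure probability, so it applies to all of them at once (Appendix A). For the upper bound we count the states needed to sweep a box (Appendix B). □

Thus in the plane the best programs of polynomial size are asymptotically optimal, but their regret decreases only like $1/\log n$.

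Theorem 1 also constrains methods with unlimited computing power, provided they are decentralized. Say that a strategy *uses $b$ bits* if there is a hierarchy in which every territory $A$ admits a protocol of the following kind. One party knows $S\cap A$, another knows $S\setminus A$, and both know $X$. They run a deterministic protocol of expected length at most $b$ bits. At its end the first party knows the neighbors on $T_S$ of every customer in $S\cap A$.

**Theorem 3**

*Let $b>0$ and $k=\lceil b/\log_2(1/p)\rceil$. Under the assumptions of Theorem 1, strategies that use $b$ bits have regret at least $c\,k^{-1/(d-1)}$.*

**Proof**

Fix a territory $A$ and condition on $S\cap A$. The transcript determines the set $Y$ of customers outside $A$ that are adjacent on $T_S$ to a customer of $A$. Every member of $Y$ is present, so this transcript has conditional probability at most $p^{|Y|}$.

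Transcripts form a prefix-free code, so their entropy is at most their expected length. Averaging over $S\cap A$ gives $E|Y|\log_2(1/p)\le b$. At most $2|Y|$ edges leave $A$, and therefore $E_S[e_{T_S}(A)]\le k$. Now apply Theorem 1. □

## 4 Some Concluding Remarks

For random planar customers and fixed $p<1$, regret $\epsilon$ corresponds to width $\Theta(1/\epsilon)$ and, in the range of Theorem 2, to program size $2^{\Theta(1/\epsilon)}$. A simple sweep through boxes attains both orders. Tailoring the territories to the customers can improve only the constants.

The results have several limits. The constants in the lower bounds are extremely small and give no numerical guidance. Theorem 2 leaves a factor $(\log\log s)^{1/(d-1)}$ open when $d\ge3$, and we have no upper bound matching Theorem 3. None of the theorems bounds the running time of unrestricted algorithms. It would be interesting to know whether the limiting planar regret is asymptotic to a constant times $1/k$, and how that constant behaves as $p\to1$.

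## Appendix A: Proof of the lower bounds

In both appendices we magnify the cube to side $N^{1/d}$. Present customers then have mean density one, and the expected excess length in (1) becomes $N\Delta$. The letters $c,C$ denote positive constants with the dependence allowed in the theorem being proved.

For a sum $Y$ of independent indicators we use the Chernoff bounds

$$Pr\{Y\le\mu/2\}\le e^{-\mu/8}\ \text{ if } EY\ge\mu,\qquad Pr\{Y\ge2\mu\}\le e^{-\mu/3}\ \text{ if } EY\le\mu.$$

### Traps

Put $\eta=1/100$. A closed ball with center $z$ and radius $r$ is a *trap* for $S$ if:

1. it contains exactly two points $x,y$ of $S$, called its *pair*, and both are within $\eta r$ of $z$;
2. every point of its boundary sphere is within $\eta r$ of $S$.

**Lemma 1**

*Suppose $m$ traps of radius $r$ have centers more than $4r$ apart. If a tour $T$ of $S$ joins none of their pairs by an edge, then $L(T)\ge L_{OPT}(S)+mr/5$.*

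**Proof**

Call a multigraph with vertices located in $\mathbb R^d$ *admissible* if it is connected, has even degrees, and includes $S$ among its vertices. Shortcutting an Euler circuit shows that its length is at least $L_{OPT}(S)$.

In each trap, the four edges of $T$ at $x$ and $y$ all leave the ball. Subdivide them on the sphere. This gives four *spokes* $x_iz_i$, with $x_i\in\{x,y\}$ and $z_i$ on the sphere. We treat the traps one at a time. Each step preserves admissibility and deletes only spokes of the current trap, so it suffices to save $r/5$ in one step.

Take $z=0$ and $r=1$. Since $|z_1+z_2+z_3+z_4|^2\ge0$, two of the $z_i$ have inner product at least $-1/3$. Label them so that $|z_1-z_2|\le\sqrt{8/3}<1.64$.

Delete the spokes $x_1z_1$ and $x_2z_2$. Add $z_1z_2$, the edge $x_1x_2$ (possibly a loop), and two copies of $xy$. All degrees remain even. There are now at most two components, that of $z_1$ and that of $x_1$, and the latter contains $z_3$.

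Suppose there are two. For each, consider the points of the sphere within $\eta$ of one of its vertices. These two sets are closed and nonempty, and they cover the sphere by condition 2. The sphere is connected, so they meet. Hence a doubled edge of total length at most $4\eta$ reconnects the graph.

The saving is at least $2(1-\eta)-1.64-2\eta-4\eta-4\eta=0.24$. □

### Cells and blocks

Let $\lambda\ge2$ be a constant depending only on $d$, to be fixed in Lemma 2. Divide space into cubic *cells* of side $a=\lambda^{1/d}$ and diameter $D=a\sqrt d$. Set $r=300D$ and $K=\lceil3r/a\rceil$.

A *block* is a cubic array of $M=\ell^d$ cells, with $\ell\ge2$. Surround each block by a margin $K$ cells wide. If $a(\ell+2K)\le N^{1/d}$, we can fix

$$J\ge\frac{N}{(2a(\ell+2K))^d}\tag{2}$$

blocks which, with their margins, are disjoint and lie in the cube.

View a block as a grid graph on its cells, and call the edges of this graph *links*. The *center* $z$ of a link is the center of the face shared by its two cells. Its *zone* is the set of cells meeting the closed ball $B(z,r+2D)$. There is $C_1=C_1(d)$ such that a zone has at most $C_1$ cells and a cell lies in at most $C_1$ zones.

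Let $n_v$ be the number of customers of $X$ in cell $v$. The cell is *normal* if $\lambda/2\le pn_v\le2\lambda$. A link is *sound* if every cell of its zone is normal.

Two links are neighbors if they lie on a common 4-cycle. A nonempty set $\Gamma$ of links of a block is *weak* if it is connected under this relation and at least half of its links are unsound. Put

$$Z=\sum_{\Gamma\text{ weak}}|\Gamma|^2.$$

The block is *good* if $Z\le M/16$ and at least half of its cells contain a customer. These notions depend on $X$ only.

**Lemma 2**

*(a) If $\lambda$ is large enough, each block is good with probability at least $1/2$, for every $\ell$.*

*(b) Let $W$ be a set of cells of a block, and let $b(W)$ count the sound links with exactly one end in $W$. Then*

$$\min(|W|,M-|W|)\le Z+2\ell\,b(W).$$

**Proof**

(a) Suppose $m$ specified cells are all abnormal. Then at least $m/2$ of them are too full, or at least $m/2$ are too empty. The number of customers in a fixed union of at least $m/2$ cells is binomial with mean at least $\lambda m/2$. By the Chernoff bounds and a union over subsets, the event has probability at most $\theta^m$, where $\theta=4e^{-\lambda/16}$.

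The zones of a set of $m$ links contain at most $C_1m$ cells. If the set is weak, at least $m/(2C_1)$ of these cells are abnormal. The neighbor relation has bounded degree, so there are at most $MC_2^m$ connected sets of $m$ links, with $C_2=C_2(d)$. For $\theta<1$ we obtain

$$E[Z]\le M\sum_{m\ge1}m^2\big(C_2\,2^{C_1}\theta^{1/(2C_1)}\big)^m.$$

Fix $\lambda$ so that this is at most $M/100$ and $\theta\le1/10$. Empty cells are abnormal. By Markov's inequality, the block fails to be good with probability at most $0.16+2\theta<1/2$.

(b) Write $\partial W$ for the set of links with exactly one end in $W$, and let $\Gamma_1,\Gamma_2,\dots$ be its connected components. A 4-cycle contains an even number of links of $\partial W$, all in one component. So it contains an even number of links of each $\Gamma_j$.

The 4-cycles generate the cycle space of the grid. Hence each $\Gamma_j$ is a cut, say $\Gamma_j=\partial W_j$ with $|W_j|\le M/2$. The symmetric difference of the $W_j$ has boundary $\partial W$, so it is $W$ or its complement. Therefore

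$$\min(|W|,M-|W|)\le\sum_j|W_j|.$$

Bollobás and Leader (1991) prove that a set $U$ of at most $\ell^d/2$ vertices of the grid satisfies

$$|\partial U|\ge\min_{1\le i\le d}\ i\,|U|^{1-1/i}\ell^{d/i-1}.$$

The right side is at least $|U|^{1-1/d}$. Thus $|W_j|\le|\Gamma_j|^2$ and $|W_j|\le\ell|\Gamma_j|$. By the first bound the weak components contribute at most $Z$. In each other component more than half the links are sound, so by the second bound they contribute at most $2\ell\,b(W)$. □

### Every balanced set separates many traps

For $A\subseteq X$ let $f_v$ be the fraction of the customers of cell $v$ that belong to $A$, with $f_v=0$ for an empty cell. The *weight* of $A$ in a block $Q$ is $\mu_Q(A)=\sum_{v\in Q}f_v$. Weight is additive, and one customer weighs at most 1. If $Q$ is good, then $\mu_Q(X)\ge M/2$. We say that $A$ *splits* $Q$ if $M/4\le\mu_Q(A)\le M/2$.

**Lemma 3**

*There is $\gamma=\gamma(d,p_0)\in(0,1/4]$ with the following property for $p\le p_0$. Fix $X$, a good block $Q$ and a set $A$ that splits $Q$. With probability at least $1-\exp(-\gamma\ell^{d-1})$ over $S$, there are at least $4\gamma\ell^{d-1}$ traps of radius $r$ such that their centers lie in $Q$ and are more than $4r$ apart, and each pair has exactly one point in $A$.*

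**Proof**

Form a random set $W$ by including each cell $v$ of $Q$ independently with probability $f_v$. Its size has mean in $[M/4,M/2]$ and variance at most $M/4$. Hence

$$E\min(|W|,M-|W|)\ge\frac{E\big[|W|(M-|W|)\big]}{M}\ge\frac{3M}{16}-\frac14\ge\frac M8.$$

A link $uv$ belongs to $\partial W$ with probability $\phi_{uv}=f_u(1-f_v)+f_v(1-f_u)$. Since $Z\le M/16$, Lemma 2(b) gives

$$\sum_{uv\text{ sound}}\phi_{uv}\ge\ell^{d-1}/32.\tag{3}$$

Say that a sound link $uv$ with center $z$ *fires* if:

- $u$ and $v$ each contain exactly one present customer;
- the other cells meeting $B(z,r)$ contain none;
- each remaining cell of the zone contains exactly one.

Then $B(z,r)$ is a trap. Condition 1 holds because $u$ and $v$ lie within $D$ of $z$. For condition 2, move a point of the sphere outward by $2D$. It lands in a cell of the zone that misses $B(z,r)$. The present customer of that cell is within $3D=\eta r$ of the original point.

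A normal cell has no present customer with probability $(1-p)^{n_v}\ge q$, where $q=\exp(-2\lambda/(1-p_0))$. It has exactly one with probability at least $pn_v(1-p)^{n_v}\ge q$. So a sound link fires with probability at least $q^{C_1}$. Given that it fires, the two points of the pair are independent and uniform among the customers of $u$ and $v$. Exactly one of them then lies in $A$ with probability $\phi_{uv}$.

Partition the links into $C_3=C_3(d)$ classes so that centers in one class are more than $4r$ apart. Zones within a class are disjoint, so their events are independent. By (3), in some class the expected number of links that fire with a separated pair is at least $q^{C_1}\ell^{d-1}/(32C_3)$. Take $\gamma=q^{C_1}/(256C_3)$ and apply the Chernoff bound. □

For $t\ge1$ set $\ell=\lceil(4t/\gamma)^{1/(d-1)}\rceil$. Then $M\ge16$. The blocks fit in the cube whenever $t\le c_0N^{1-1/d}$, for a suitable $c_0=c_0(d,p_0)>0$.

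**Lemma 4**

*Let $1\le t\le c_0N^{1-1/d}$, and let a strategy be given for each $X$. Suppose that every good block $Q$ has a family $\mathcal A_Q$ of at most $e^t$ sets that split it, chosen without knowledge of $S$, such that*

$$Pr_S\{e_{T_S}(A)\le t\text{ for some }A\in\mathcal A_Q\}\ge1/2.$$

*Then $E_XE_S[L(T_S)-L_{OPT}(S)]\ge cNt^{-1/(d-1)}$.*

**Proof**

Fix $X$ and a good block $Q$. The conclusion of Lemma 3 holds for all $A\in\mathcal A_Q$ simultaneously, except with probability at most $e^te^{-4t}<1/4$.

So with probability at least $1/4$, some $A$ separates the pairs of at least $16t$ traps while at most $2t$ edges of $T_S$ leave $A$. At least $t$ of these pairs are then not joined by $T_S$.

Because of the margins, centers in different blocks are more than $4r$ apart. Lemma 1 therefore applies to the unjoined pairs of all blocks together. By Lemma 2(a), the expected excess is at least $\frac J2\cdot\frac14\cdot\frac{tr}5$. Finally, (2) gives $J\ge cNt^{-d/(d-1)}$. □

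### The lower bound of Theorem 1

Take $t=2k$. Given a hierarchy and a good block $Q$, let $A$ be a minimal territory of weight at least $M/4$. It is not a single customer, and its two children each weigh less than $M/4$. So $A$ splits $Q$. By Markov's inequality, $e_{T_S}(A)\le2k$ with probability at least $1/2$. Apply Lemma 4 with $\mathcal A_Q=\{A\}$.

If up to $e^k$ tours are prepared, take $t=k$ and let $\mathcal A_Q$ contain, for each tour, its shortest initial segment of weight at least $M/4$. These sets split $Q$, and every day one of them is entered at most $k$ times. Lemma 4 applies again. □

### The lower bound of Theorem 2

For a node $g$, let $V_g$ be the set of customers touched by some member of $\mathcal F_g$. Let $P_g$ be the set of customers that have degree exactly one in every member of $\mathcal F_g$.

A *derivation* of a tour is obtained by unfolding the program from its output, following one child at each choice and both children at each join. Suppose $g$ occurs in a derivation of $T_S$. Write $T_S=F+G$, where $F\in\mathcal F_g$ is produced below that occurrence and $G$ is the rest. Then $P_g\subseteq S$. Moreover, $F'+G$ belongs to the output family for every $F'\in\mathcal F_g$, so all its degrees are 0 or 2.

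Suppose $G$ touches a customer $x\in V_g$. Choosing an $F'$ that also touches $x$ shows that $x$ has degree one in $G$. It follows that $x$ has degree one in every $F'$, so $x\in P_g$.

Now let $A\subseteq V_g$ contain every customer touched by $F$. An edge of $T_S$ leaving $A$ must belong to $G$. The ends in $A$ of such edges are therefore distinct members of $P_g$, and

$$2e_{T_S}(A)\le|P_g|.\tag{4}$$

Take $t=\log(2s)\max\{1,1/\log(1/p)\}$ and $p_0=p$, and fix a good block $Q$. Call $g$ *heavy* if $\mu_Q(V_g)\ge M/4$, and *light* otherwise. The output is heavy and the inputs are light. Define $\mathcal A_Q$ as follows.

- For each heavy join $g$ with two light children, include $V_g$.
- For each heavy choice $g$ and each light child $h$, start from $V_h$ and add customers of $V_g$ one at a time until the weight reaches $M/4$. Include the resulting set.

All these sets split $Q$, and there are at most $2s\le e^t$ of them. Every derivation contains a heavy node $g$ whose children in that derivation are light. The corresponding member of $\mathcal A_Q$ satisfies (4).

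The probability that some node has both $|P_g|\ge t$ and $P_g\subseteq S$ is at most $sp^t\le1/2$. Outside that event, (4) gives $e_{T_S}(A)\le t$. Lemma 4 now yields $\Delta_{DP}(s)\ge c(\log s)^{-1/(d-1)}$. □

## Appendix B: Proof of the upper bounds

We assume that the customers are in general position, which holds with probability 1.

**Lemma 5**

*Let $T$ be an optimal tour of a finite subset of $\mathbb R^d$, and let $\rho>0$. At most $C(d)$ edges of $T$ of length at least $\rho$ meet a given cube of side $\rho$.*

**Proof**

Take $\rho=1$ and orient $T$. For each such edge $x\to y$, record its unit direction $u$ and a point $z$ of the edge in the cube. One of $|x-z|$ and $|y-z|$ is at least $1/2$.

If there are more than $C(d)$ edges, two of them satisfy $|z-z'|\le1/4$ and $|u-u'|\le1/2$ and have their long part on the same side. Reversing $T$ if necessary, let this be the side of $x$ and $x'$. Passing through $z-u/2$ and $z'-u'/2$ gives

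$$|x-x'|\le|x-z|+|x'-z'|-1+\tfrac14+\tfrac14.$$

Also $|y-y'|\le|y-z|+|y'-z'|+\frac14$. Hence $|x-x'|+|y-y'|<|x-y|+|x'-y'|$. But replacing $xy$ and $x'y'$ by $xx'$ and $yy'$ gives a tour, which contradicts optimality. □

Let $H$ be a $(d-1)$-dimensional cube of side $w\ge1$. Cover it by unit cubes, and count separately the edges shorter than 1. For an optimal tour of a set $Y$ this gives

$$\#\{\text{edges meeting }H\}\le Cw^{d-1}+2\,\#\{y\in Y:\operatorname{dist}(y,H)\le1\}.\tag{5}$$

### Box routes

Divide the cube into $m^d$ *boxes* $B_i$ of side $w=N^{1/d}/m\ge1$, numbered so that consecutive boxes share a face. For any $2\le w^*\le N^{1/d}$ we can arrange $w^*/2\le w\le w^*$. Let $\tau$ visit the boxes in order, taking the customers of each box by increasing first coordinate. Put $S_i=S\cap B_i$.

Some boxes will be declared *exceptional*. In an exceptional box, form the path through $S_i$ in the order of $\tau$. In any other box, form a path by deleting one edge from an optimal tour of $S_i$; a single customer is a path by itself. The *box route* joins the nonempty paths in box order and returns to its start.

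**Lemma 6**

*If each box is exceptional with probability at most $2w\exp(-w^{d-1}/3)$, then the box route has expected excess at most $CN/w$. Probabilities and expectations here are over both $X$ and $S$.*

**Proof**

Let $T^*$ be an optimal tour of $S$, and suppose it crosses the boundary of $B_i$ at $h_i$ points. By (5), $E[h_i]\le Cw^{d-1}$.

Some closed curve of length $Cw^{d-1}$ passes within distance 1 of every boundary point of $B_i$. So the crossing points lie on a cycle of length at most $C(w^{d-1}+h_i)$. Add this cycle, and a second copy of every other edge of it, to the part of $T^*$ inside $B_i$. The result is connected, has even degrees and covers $S_i$. Hence

$$L_{OPT}(S_i)\le L(T^*\cap B_i)+C(w^{d-1}+h_i).$$

This also holds when $h_i=0$. Summing over the $N/w^d$ boxes gives

$$E\sum_iL_{OPT}(S_i)\le E[L_{OPT}(S)]+CN/w.$$

The path in an exceptional box has length at most $\sqrt d\,w|S_i|$. By the Cauchy–Schwarz inequality, its expected contribution is at most $Cw^{d+3/2}\exp(-w^{d-1}/6)\le C$ per box.

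An edge joining the paths of boxes $i<j$ has length at most $2\sqrt d\,w(j-i)$. The joining edges and the closing edge therefore total at most $Cwm^d\le CN/w$. □

### The upper bound of Theorem 1

Cut each box along the first coordinate into at most $2w$ *slabs* of thickness 1, the last possibly thinner. Declare the box exceptional if some slab contains more than $2w^{d-1}$ present customers. By the Chernoff bound, Lemma 6 applies.

Consider an initial segment of $\tau$ that ends in $B_i$. At most three joining or closing edges leave it. Any other edge that leaves it belongs to the path in $B_i$ and meets a fixed cross-section of that box. There is at most one such edge if $B_i$ is exceptional. Otherwise there are at most $Cw^{d-1}$, by (5).

Every arc is a difference of two initial segments, or the complement of such a difference. So on every instance the box route has width at most $C_4w^{d-1}$, for a constant $C_4\ge1$.

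If $k\ge2^{d-1}C_4$, take $w^*=(k/C_4)^{1/(d-1)}$. Lemma 6 gives $\Delta_{tour}(k)\le Ck^{-1/(d-1)}$. For smaller $k$, take $1\le w\le2$ and use skipping. Its expected length is at most $CN$, which suffices. □

### The upper bound of Theorem 2

Let $x_1,\dots,x_j$ be customers in a fixed order, and let $T$ be a tour of a subset of them. The *state* of $T$ at position $i$ consists of:

- the edges of $T$ that leave $\{x_1,\dots,x_i\}$;
- the pairing of those edges by the paths of $T$ inside that set;
- one bit recording whether $T$ touches that set.

**Lemma 7**

*Let $\mathcal T$ be a nonempty family of such tours, all containing the edge $yy'$ and having at most $\sigma$ different states at each position. With $O(j\sigma^2)$ nodes one can represent a family of simple $y$–$y'$ paths on these customers that contains $T-yy'$ for every $T\in\mathcal T$.*

**Proof**

Form a layered graph whose layer $i$ consists of the states that occur at position $i$. Connect two states in consecutive layers if some member of $\mathcal T$ has both. Label a transition into layer $i$ with the edges from $x_i$ to later customers. There are at most two of these, and the new state determines them.

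Suppose tours $T$ and $T'$ have the same state at $i$. Take the edges of $T$ that touch $\{x_1,\dots,x_i\}$ and the edges of $T'$ that do not. The result is a tour, because each inner path of $T'$ is replaced by a path between the same two leaving edges. If there are no leaving edges, the bit ensures that the result is $T$ or $T'$. The new tour has the states of $T$ up to position $i$ and those of $T'$ from $i$ on.

By induction on $i$, the labels along any path from layer 0 to layer $j$ therefore form a tour. Every member of $\mathcal T$ arises in this way. Every transition into the layer of the earlier of $y,y'$ carries the edge $yy'$. Delete one copy of it from each of those labels.

Finally, represent each state by the union, over its incoming transitions, of the preceding family joined with the label. Take the union over the last layer. This uses $O(1)$ nodes per transition. □

Now declare a box exceptional if some slab contains more than $2w^{d-1}/p$ customers of $X$. This depends on $X$ only, and Lemma 6 applies again.

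*Counting states.* Fix a box that is not exceptional, order its customers by $\tau$, and fix a cross-section between two consecutive customers. We bound the number $\sigma$ of states taken there by optimal tours of subsets of the box. By (5), each state has $O(w^{d-1})$ edges. The box has $O(w^d)$ customers, so listing the edges pair by pair gives

$$\log\sigma\le Cw^{d-1}\log(2w).\tag{6}$$

In the plane the logarithm can be removed. First we count the possible sets of endpoints of the crossing edges. There are $O(w)$ customers within distance 1 of the cutting line, which gives $2^{O(w)}$ choices among them.

For $1\le2^i\le w$, an endpoint at distance in $(2^i,2^{i+1}]$ from the line belongs to a crossing edge longer than $2^i$. By Lemma 5 there are at most $Cw2^{-i}$ such endpoints. They are chosen among at most $Cw2^i$ customers, which gives at most $(e4^i)^{Cw2^{-i}}$ choices. The product over $i$ is $2^{O(w)}$.

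An optimal planar tour of three or more points does not cross itself. Ajtai et al. (1982) prove that a set of $\nu$ points in the plane supports at most $C^\nu$ crossing-free straight-line graphs, for an absolute constant $C$. So the $O(w)$ endpoints leave $2^{O(w)}$ choices for the crossing edges.

The inner paths, extended to the line, are disjoint curves in a half-plane. Their pairing is therefore noncrossing in the order along the line, which leaves $2^{O(w)}$ choices. Doubled edges and the extra bit contribute a constant factor. Thus

$$\log\sigma\le Cw\qquad(d=2).\tag{7}$$

*Assembling the program.* Divide $X$ into *groups*, ordered by $\tau$. Each nonempty box that is not exceptional is one group. Each customer of an exceptional box is a group by itself.

For distinct $y,y'$ in one group, apply Lemma 7 to all optimal tours of subsets of the group that contain $yy'$. The doubled edge is one such tour. Call the resulting family $\mathcal P(y,y')$, and put $\mathcal P(y,y)=\{\emptyset\}$.

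Set $\mathcal Q(x,y)=\mathcal P(x,y)$ when $x$ and $y$ are in the same group. For $y,y'$ in a group later than that of $x$, define

$$\mathcal I(x,y)=\bigcup_v\big(\mathcal Q(x,v)+vy\big),\qquad \mathcal Q(x,y')=\bigcup_y\big(\mathcal I(x,y)+\mathcal P(y,y')\big).$$

In the first union, $v$ ranges over the groups from that of $x$ up to, but excluding, that of $y$. In the second, $y$ ranges over the group of $y'$. The output consists of the empty tour and of all the families $\mathcal Q(x,y)+xy$ with $x\ne y$.

Each member of $\mathcal Q(x,y)$ is a simple $x$–$y$ path, so each member of the output is a tour. The box route of every instance is among them. The program has at most $Cn^3\sigma^2$ nodes, and by Lemma 6 its regret is at most $C/w$.

Since $s\ge n^4$, the size is at most $s$ as soon as $C\sigma^2\le s^{1/4}$. For $d=2$, (7) allows $w$ to be a small constant multiple of $\log s$. For $d\ge3$, (6) allows a small constant multiple of $(\log s/\log\log s)^{1/(d-1)}$. For large $n$ and $s$ in the stated range, these values lie between 2 and $N^{1/d}$. This proves the upper bounds. □
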